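# How Large Must an Attribute Neighbourhood Be? Limits of Fairness via Local Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAAN loss of Qi, Ardeshir, Xu and Yang (2022) debiases a classification head by weighting each sample according to its neighbours in the other protected group. We ask how far any scheme of this kind can go. A *local rule* sees $n$ frozen embeddings, reads the labels and attributes of $q$ samples on average, and selects one sample for training. We study its expected training objective, for embeddings uniform on the sphere in $\mathbb R^d$ and group probabilities that are smooth and bounded below.

In this setting RAAN has $q=O(1)$ at every temperature, and it is asymptotically plain group balancing when $n\to\infty$ with $\log n=o(d)$. Every similarity-based rule with $q\ll d/\log^2 n$ likewise reduces to group reweighting. On an explicit distribution, halving the equalized odds gap of a regularized logistic head by such a rule requires $q=\Omega(d/\log^3 n)$, and $q=O(d)$ suffices. When labels are free and only attribute reads count, we determine the best margin of a fair head up to logarithmic factors.

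## 1 Introduction

Retraining a large encoder is expensive, so bias is often treated by retraining only the classification head on reweighted data. The simplest weights give each (label, attribute) group the same total mass. Qi et al. (2022) proposed a finer choice, the Robust Adversarial Attribute Neighbourhood (RAAN) loss. Each sample passes its mass, through a softmax of similarities, to samples with the same label and a different attribute. They proved that their optimizer reaches a stationary point and reported smaller fairness gaps in experiments. Their analysis does not say what the neighbourhoods add to balancing.

This leaves two questions. *Can a better temperature, kernel or neighbourhood do substantially more than reweight the groups? If so, how many neighbours must it consult?* In the high-dimensional setting studied here, it can, but the number of neighbours must be nearly linear in the dimension.

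A toy example suggests why. Let the label depend on a direction $\mu$ and the attribute on a direction $\delta$, at an angle of $60^\circ$. Ordinary training returns the head $\mu$, while the best fair head is $\mu-\delta/2$. To turn one into the other, the weights must separate samples by their coordinate along $\delta$. Even the nearest of $n$ random points has correlation only about $\sqrt{2\log n/d}$ with a given sample, so its attribute reveals little about that coordinate. The difficulty is to exclude every adaptive strategy, including those that inspect the whole geometry and pick the training sample afterwards.

Our contributions are as follows. All concern a frozen encoder and the expected objective.

- We measure a reweighting scheme by its *depth*, the expected number of samples whose group it reads in order to draw one training sample. RAAN has constant depth when group probabilities are bounded below (Lemma 1).
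- For sub-Gaussian features and smooth group probabilities bounded below, a rule of depth $q\ll d/\log^2 n$ cannot adapt its weights to the orientation of the bias (Theorem 1). For uniform embeddings, RAAN therefore reduces to group balancing at every temperature (Theorem 2).
- For regularized logistic heads on an explicit distribution, we prove fairness lower bounds for all similarity-based rules, and for rules that see every label. We match both up to logarithmic factors (Theorems 3 and 4).

## 2 Related Work

**Bias Mitigation.** Group weights go back at least to Kamiran and Calders (2012), and Idrissi et al. (2022) found balancing to be a strong baseline. RAAN builds on the cross-group pairs of Du et al. (2021). Group DRO (Sagawa et al., 2020) and fairness penalties (Bechavod and Ligett, 2017) react to the current head, so they lie outside our model.

**Limits of Reweighting.** Byrd and Lipton (2019) observed that the effect of importance weights fades during training. Zhai et al. (2023) proved that a broad class of reweighting methods returns nearly the unweighted solution when an overparameterized model is trained to nearly zero loss. We study the complementary regime, in which weights do move the solution and suitable weights make it fair. Qiu et al. (2023) gave numerical evidence that weights computed from predictions and labels cannot balance groups. We know of no earlier lower bound on the number of attributes that fair weights must consult.

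**Neighbourhoods in High Dimension.** Matching estimators (Abadie and Imbens, 2006) and rotation-invariant kernel regression (Donhauser et al., 2021) deteriorate with the dimension. Those results concern specific families of estimators. Ours allow arbitrary adaptive procedures, with pool access as in active testing (Balcan et al., 2012).

**Information Bounds.** Barnes et al. (2020) bounded the Fisher information of a $k$-bit message, independently of the dimension, by writing its score as a conditional expectation. We borrow that step. Their theorem does not apply directly, because our message is an entire sample and the reads may be tailored to that sample.

## 3 Local Reweighting Rules

### 3.1 Notations

The data are $n\ge2$ independent, identically distributed triples $(z_j,y_j,a_j)$, with embedding $z_j$, label $y_j\in\{\pm1\}$ and attribute $a_j\in\{\pm1\}$. Let $D^c_a=\{j:y_j=c,\ a_j=a\}$ and $L=\log(4n)$. In bounds, $C$ and $c$ denote positive absolute constants that may change from line to line.

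We split each sample $\omega=(v,b)$ into a *visible part* $v$ and a *tag* $b$ with at most four values. By default $v=z$ and $b=(y,a)$. In Section 5.2 the label is visible and $b=a$.

**Definition 1.** A *local rule* is a randomized procedure that sees $v_1,\dots,v_n$, adaptively reads $N$ distinct tags, and outputs an index $J$. It has *depth* $q\ge1$ if $\mathbb EN\le q$ under every distribution being considered. It is a *similarity rule* if it uses the visible data only through the inner products $z_i^\top z_j$.

The rule defines weights $p_j=\Pr(J=j\mid\text{data})$. If $M$ is the law of the selected sample $\omega_J$, the expected training objective is

$$
\mathbb E\sum_{j=1}^n p_j\,\ell(w;\omega_j)=\int\ell(w;\omega)\,dM(\omega).\tag{1}
$$

This is also the objective of stochastic training on fresh batches of size $n$. Computation is unrestricted, and different runs of the rule may together read every tag.

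### 3.2 RAAN as a Local Rule

For a frozen encoder, equation (4) of Qi et al. (2022) reads

$$
\mathrm{RAAN}(w)=\frac14\sum_{c,a}\frac1{|D^c_a|}\sum_{i\in D^c_a}\ \sum_{j\in D^c_{-a}}\frac{e^{z_i^\top z_j/\tau}}{\sum_{k\in D^c_{-a}}e^{z_i^\top z_k/\tau}}\ \ell(w;\omega_j).\tag{2}
$$

We include the limits $\tau=0$ and $\tau=\infty$. If $D^c_a$ or $D^c_{-a}$ is empty, the $(c,a)$ term is replaced by the average loss. Formula (2) involves every tag, but sampling from it needs very few.

> **Algorithm 1: Sampling from the RAAN weights**
> 1. Draw $(c,a)$ uniformly.
> 2. Read tags in random order until some $i\in D^c_a$ is found.
> 3. Draw independent standard Gumbel variables $G_j$. Read tags in decreasing order of $z_i^\top z_j/\tau+G_j$, and output the first index in $D^c_{-a}$. For $\tau=0$, order by similarity and break ties at random.
> 4. If either search fails, output a uniform index.

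**Lemma 1.** *Suppose each tag has probability at least $p_0$ given the visible part. For every $\tau\in[0,\infty]$, Algorithm 1 has the weights in (2), and $\mathbb EN\le2/p_0$ and $\mathbb EN^2\le8/p_0^2$.*

The same proof covers other positive kernels and a separate temperature for each anchor. Choosing among the $k$ nearest opposite neighbours, or making $k$ successive hops, has depth $(k+1)/p_0$. Weights obtained from a global fit, such as a learned propensity score, can have large depth.

## 4 Collapse of Local Rules

We let the dependence of the tags on the features have an unknown orientation.

**Assumption 1.** The visible part is $v=(v',u)$ with $u\in\mathbb R^d$ and $d\ge3$. It has a fixed law $\mathcal V$, and:

(a) $\mathbb E\exp(\langle u,e\rangle^2/4)\le2$ for every unit vector $e$.

(b) For an unknown $O\in SO(d)$, the tag has law $P_O(b\mid v)=P(b\mid v',O^\top u)$. Here $P\ge p_0$, and $P$ is continuously differentiable in its last argument with $\|\nabla\log P\|\le K$.

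Write $\mathcal D_O$ for the law of one sample. The selected sample has law $h_O\mathcal D_O$, where the *effective weight* is

$$
h_O(\omega)=\sum_{j=1}^n\Pr\nolimits_O(J=j\mid\omega_j=\omega).
$$

Let $\mathbb E_O$ denote the average over a uniformly random $O$, and put $\bar h=(\mathbb E_O\sqrt{h_O})^2$. The weight $\bar h(\omega)$ depends on the sample's own features and tag, but not on the orientation.

**Theorem 1.** *Under Assumption 1, every local rule of depth $q$ satisfies*

$$
\mathbb E_O\int\big(\sqrt{h_O}-\sqrt{\bar h}\big)^2\,d\mathcal D_O\le\frac{CK^2qL^2}{p_0\,d}.
$$

*If $\mathbb EN^2\le q'$ for every $O$, with $q'\ge1$, then $qL^2$ may be replaced by $q'L$.*

**Remark.** The rule may apply any fixed encoder to $v$ before forming neighbourhoods. For uniform embeddings and similarity rules, symmetry removes the average over $O$ and identifies $\bar h$.

**Theorem 2.** *Let $z$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and put $u=\sqrt d\,z$. Let the tag $b=(y,a)$ have any law $P(b\mid u)$ as in Assumption 1(b), and let $\mathcal D$ be the joint law. Every similarity rule of depth $q$ satisfies*

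$$
\mathrm{TV}\Big(M,\ \sum_b M(b)\,\mathcal D(\cdot\mid b)\Big)\le CKL\sqrt{\frac q{p_0d}},
$$

*where $M(b)$ is the mass that $M$ gives to group $b$. Moreover, for every $\tau\in[0,\infty]$ and every family of losses with values in $[0,1]$,*

$$
\sup_w\Big|\mathbb E\,\mathrm{RAAN}(w)-\frac14\sum_b\mathbb E[\ell(w;\omega)\mid b]\Big|\le\frac{CK}{p_0^{3/2}}\sqrt{\frac Ld}+2(1-p_0)^n .
$$

**Remark.** Only the pooled embedding is uniform. The four groups may be a constant distance apart, and the head may be any network. For fixed $K$ and $p_0$, no temperature separates RAAN from balancing as $n\to\infty$ with $\log n=o(d)$. The proofs are in Appendices A.3 and A.4.

## 5 Consequences for Equalized Odds

We now show that the collapse obstructs fairness, and that it ends near $q=d$.

**Distribution.** Let $d\ge4$ and $u=\sqrt d\,z$, with $z$ uniform on the unit sphere. Write $\sigma_e(u)=\tanh\langle u,e\rangle$. Take orthogonal unit vectors $\mu,\theta$, set $\delta=\frac12\mu+\frac{\sqrt3}2\theta$, and fix a bias strength $r\in(0,1/10]$. Let

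$$
P(y,a\mid u)=\tfrac14\Big(1+\tfrac12\,y\,\sigma_\mu(u)+r\,a\,\sigma_\delta(u)\Big).\tag{3}
$$

Each group has mass $1/4$.

**Model.** A head $w$ predicts $\operatorname{sign}\langle w,u\rangle$. Fix $\lambda\in(0,1]$. The *head of a rule* minimizes (1) with cross-entropy loss and weight decay:

$$
\int\log\big(1+e^{-y\langle w,u\rangle}\big)\,dM+\frac\lambda2\|w\|^2 .\tag{4}
$$

**Metrics.** The equalized odds gap is $\Delta\mathrm{EO}=|\mathrm{TPR}_+-\mathrm{TPR}_-|+|\mathrm{FPR}_+-\mathrm{FPR}_-|$, evaluated under (3), where the subscript is the attribute. Two heads serve as references (Lemmas 3 and 4 in Appendix A.5).

- Unweighted training returns a positive multiple of $\mu$. Its gap is $\Delta_{\rm van}\ge2r/27$.
- The most accurate head with zero gap is $w^\circ=\mu-\delta/2$. It keeps at least two thirds of the unweighted head's advantage over guessing.

### 5.1 Similarity Rules

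**Theorem 3.** *Consider distribution (3) and objective (4).*

*(a) The head $w$ of every similarity rule of depth $q$ satisfies*

$$
\Delta\mathrm{EO}(w)\ge\Big(1-4r-\frac C\lambda\sqrt{\frac{qL^3}d}\Big)\Delta_{\rm van}.
$$

*(b) For every integer $q$ with $Cd/(\lambda r)^2\le q\le n-1$, there is a similarity rule of depth $q$ whose head satisfies*

$$
\angle(w,w^\circ)\le\frac C{\lambda r}\sqrt{\frac dq},\qquad\Delta\mathrm{EO}(w)\le\frac C{\lambda r}\sqrt{\frac dq}\ \Delta_{\rm van}.
$$

**Remark.** For fixed $r$ and $\lambda$, halving the gap requires depth $\Omega(d/\log^3n)$. Depth $O(d)$ suffices once that many samples are available. RAAN has depth $20$ on this distribution.

The rule in (b) estimates $\mu$ and $\delta$ and then calls the following rejection sampler. We write $x=yu$, which has density $\rho=1+\frac12\sigma_\mu$ with respect to the uniform law.

> **Algorithm 2: Steer$(\phi,\mu)$, for an odd function $\phi$ with $|\phi|\le1/3$**
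> 1. Set $\tilde\phi=(128\phi-27\sigma_\mu)/74$.
> 2. For $j=1,2,3$: with probability $(1+\tilde\phi(x_j))/(4\rho(x_j))$, output $j$ and stop.
> 3. Output $4$.

### 5.2 Rules That See All Labels

One may object that labels should be free. We therefore give the rule all embeddings, all labels and the vector $\mu$, drop the restriction to similarities, and count only attribute reads. Only $\theta$ is unknown.

Such a rule has two new options. First, it can lower the gap by spoiling the accuracy. We therefore compare a head $w$ with $\Delta_0(w)$, the gap of an equally accurate head orthogonal to $\theta$.

Second, it can nearly cancel the label signal, so that a weak push turns the head. We therefore track the *margin* $\gamma(w)=\mathbb E[y\langle w,u\rangle]$. A head with small margin may still classify well, but its cross-entropy is at least $\log2-\gamma(w)/2$.

**Theorem 4.** *Consider (3) and (4), with labels visible and $\mu$ known.*

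*(a) Suppose the head of a rule of depth $q$ satisfies $\Delta\mathrm{EO}(w)\le\frac12\Delta_0(w)$ for every $\theta$. Then for some $\theta$,*

$$
\gamma(w)\le\frac{Cr}\lambda\sqrt{1+\frac{qL^3}d}.
$$

*(b) For every integer $1\le q\le n-4$, there is a rule of depth $q$ whose head, for every $\theta$, is a positive multiple of $w^\circ$ and satisfies*

$$
\Delta\mathrm{EO}(w)=0,\qquad\gamma(w)\ge c\min\Big\{1,\ r\sqrt{1+\frac qd}\Big\}.
$$

**Remark.** Fix $\lambda$ and let $q\le\min\{d/r^2,n-4\}$. The best margin is then $r\sqrt{1+q/d}$ up to a factor $O(L^{3/2})$. In particular, $d/L^3$ attribute reads gain only a constant factor over a single read.

**Remark.** The dependence on $d$ comes from using nonnegative weights that ignore the head. The signed term $a_1a_2\langle w,u_1\rangle\langle w,u_2\rangle$, a penalty of the kind used by Bechavod and Ligett (2017), reads two attributes. Its expectation is a positive multiple of $\langle w,\delta\rangle^2$. Adding it to the unweighted objective with a growing coefficient drives the head to the direction $w^\circ$ in every dimension.

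## 6 Conclusion

On the distributions studied here, an attribute neighbourhood adds little to group weights until its size approaches the dimension. That is also the size at which the bias direction can be estimated directly. The bounds are asymptotic in nature and leave a logarithmic gap. They concern the expected objective with a frozen encoder. They do not cover the minimizer for one fixed dataset, or the variant RL-RAAN, which trains the encoder.

## Appendix

### A.1 Proof of Lemma 1

Given the data, Step 2 returns a uniform element of $D^c_a$. Step 3 returns the maximizer of $z_i^\top z_j/\tau+G_j$ over $D^c_{-a}$. By the Gumbel-max identity (Yellott, 1977), this maximizer has the softmax law in (2).

In either search, each previously unread tag ends the search with conditional probability at least $p_0$. The number of new reads is thus dominated by a geometric variable with mean $1/p_0$ and second moment at most $2/p_0^2$. Adding the two searches proves the claim. ∎

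### A.2 Standard Inequalities

**Poincaré inequalities.** For $d\ge3$ and a $C^1$ function $f$ on $SO(d)$ with the Frobenius metric,
$$\operatorname{Var}f\le\frac4{d-2}\,\mathbb E\|\nabla f\|^2$$
(Meckes, 2019, Chapter 5). On the unit sphere of $\mathbb R^k$, the corresponding constant is $1/(k-1)$.

**Nemirovski's inequality.** Lemma 2.1 of Dümbgen et al. (2010) states that, for $p\ge2$, the function $V=\|\cdot\|_p^2$ satisfies $V(x+x')\le V(x)+\langle\nabla V(x),x'\rangle+(p-1)V(x')$. Apply it successively to martingale differences $\xi_t\in\mathbb R^m$, with $m\le4n$ and $p=2L$. Since $m^{2/p}\le e$,

$$
\mathbb E\Big\|\sum_t\xi_t\Big\|_\infty^2\le2eL\sum_t\mathbb E\|\xi_t\|_\infty^2.\tag{5}
$$

**Quadratic forms on the sphere.** Let $u$ be uniform on the sphere of radius $\sqrt d$, and let $0\preceq Q\preceq I$ have eigenvalues $s_k$. A standard Gaussian vector can be written as $Ru$, with $R$ independent of $u$ and $\mathbb ER^2=1$. Jensen's inequality in $R^2$ gives the first bound below, and the second follows from it:

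$$
\mathbb Ee^{u^\top Qu/4}\le\prod_k(1-s_k/2)^{-1/2}\le e^{\operatorname{tr}Q/2},\qquad\mathbb E\max_{j\le n}u_j^\top Qu_j\le4\log n+2\operatorname{tr}Q.\tag{6}
$$

In particular, Assumption 1(a) holds for $u$.

### A.3 Proof of Theorem 1

The main step is a Fisher information bound that does not depend on $d$. Gradients are taken in $O$, and $0/0=0$.

**Lemma 2.** *For each $\omega$, the function $O\mapsto h_O(\omega)$ is $C^1$ and is either positive everywhere or identically zero. For every $O$,*

$$
\int\frac{\|\nabla h_O\|^2}{h_O}\,d\mathcal D_O\le CK^2qL^2 .
$$

*If $\mathbb EN^2\le q'$ with $q'\ge1$, the integral is also at most $CK^2q'L$.*

Let $\nu$ be the product of $\mathcal V$ and counting measure on tags, so that $p_0\nu\le\mathcal D_O\le\nu$. Apply the Poincaré inequality to $\sqrt{h_O(\omega)}$ for each $\omega$:

$$
\mathbb E_O\int(\sqrt{h_O}-\sqrt{\bar h})^2\,d\mathcal D_O\le\int\operatorname{Var}_O\big(\sqrt{h_O}\big)\,d\nu\le\frac1{p_0(d-2)}\,\mathbb E_O\int\frac{\|\nabla h_O\|^2}{h_O}\,d\mathcal D_O .
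$$

Lemma 2 now gives the theorem. ∎

#### A.3.1 Proof of Lemma 2

*Step 1: only the tags that were read contribute to the gradient.* Identify tangent vectors at $O$ with antisymmetric matrices $A$ through the curves $e^{tA}O$. The score $S_l=\nabla\log P_O(b_l\mid v_l)$ satisfies

$$
\mathbb E[S_l\mid v_l]=0,\qquad|\langle A,S_l\rangle|\le K\|Au_l\|.\tag{7}
$$

Put $\pi_j(\omega)=\Pr_O(J=j\mid\omega_j=\omega)$. Let $\Sigma_j$ be the sum of $S_l$ over the read indices $l\ne j$.

Fix the random seed, all visible parts and $b_j$. The rule is then a decision tree in the other tags. A leaf has probability $\prod_lP_O(b_l\mid v_l)$, where $l\ne j$ runs over the indices on its path. Differentiating gives

$$
\nabla\pi_j(\omega)=\mathbb E\big[\mathbf 1\{J=j\}\,\Sigma_j\mid\omega_j=\omega\big].
$$

The bound $\|\Sigma_j\|\le K\sum_{l\ne j}\|u_l\|$ justifies differentiating under the expectation and shows that $\pi_j$ is $C^1$. All leaf probabilities are positive, so $\pi_j(\omega)$ vanishes for every $O$ or for none. This proves the first assertion.

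*Step 2: reduction to $4n$ scalar sums.* Fix $O$. Let $A_j(\omega)=\nabla\pi_j(\omega)/\|\nabla\pi_j(\omega)\|$, with value zero if the gradient vanishes. Two applications of Cauchy–Schwarz give

$$
\frac{\|\nabla h_O(\omega)\|^2}{h_O(\omega)}\le\sum_j\frac{\|\nabla\pi_j(\omega)\|^2}{\pi_j(\omega)}\le\sum_j\mathbb E\big[\mathbf 1\{J=j\}\langle A_j(\omega),\Sigma_j\rangle^2\mid\omega_j=\omega\big].
$$

For every $j$ and every *possible* tag $b$, define $X_{j,b}=\langle A_j(v_j,b),\Sigma_j\rangle$. Integrating the last display,

$$
\int\frac{\|\nabla h_O\|^2}{h_O}\,d\mathcal D_O\le\mathbb EX_{J,b_J}^2\le\mathbb E\|X\|_\infty^2 .
$$

*Step 3: a martingale bound.* Set
$$B=\max_{j\ne l,\ b}\|A_j(v_j,b)\,u_l\|^2 .$$
Condition on the seed and the visible parts. This fixes $B$ and every matrix $A_j(v_j,b)$. If the $t$-th read is of index $l$, it adds $\mathbf 1\{l\ne j\}\langle A_j(v_j,b),S_l\rangle$ to $X_{j,b}$.

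The index $l$ and the event $\{t\le N\}$ are determined by the earlier reads. By (7), these increments $\xi_t$ are martingale differences, with $\|\xi_t\|_\infty^2\le K^2B\,\mathbf 1\{t\le N\}$. Inequality (5) and the triangle inequality give, respectively,

$$
\mathbb E\|X\|_\infty^2\le2eLK^2\,\mathbb E[NB],\qquad\mathbb E\|X\|_\infty^2\le K^2\,\mathbb E[N^2B].\tag{8}
$$

*Step 4: $B$ is logarithmic.* If $\|A\|_F=1$, then $\|Au\|^2$ is a convex combination of squares $\langle u,e_k\rangle^2$ with unit vectors $e_k$. Assumption 1(a) and convexity give $\mathbb Ee^{\|Au\|^2/4}\le2$. For $l\ne j$, the vector $u_l$ is independent of $A_j(v_j,b)$. Summing over at most $4n^2$ triples gives $\mathbb Ee^{B/4}\le8n^2$.

Take $B_0=4\log(32n^4)\le16L$. Since $B\le B_0+4e^{(B-B_0)/4}$ and $N\le n$,

$$
\mathbb E[N^kB]\le16L\,\mathbb EN^k+1\qquad(k=1,2).
$$

Substituting into (8) proves both bounds. ∎

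### A.4 Proof of Theorem 2

Embed $\mathcal D$ in the family $P_O(b\mid u)=P(b\mid O^\top u)$. A similarity rule has the same law of $N$ for all $O$. It also satisfies $h_{UO}(Uu,b)=h_O(u,b)$ for every rotation $U$.

Hence $\bar h$ depends only on $b$, and the integral in Theorem 1 does not depend on $O$. With $h=h_I$ and $\varepsilon^2$ the bound of Theorem 1, we obtain

$$
\int\big(\sqrt{h(u,b)}-\sqrt{\bar h(b)}\big)^2\,d\mathcal D\le\varepsilon^2.\tag{9}
$$

We may assume $\varepsilon\le1$. Cauchy–Schwarz gives $\|M-\bar h\mathcal D\|_1\le\varepsilon(2+\varepsilon)\le3\varepsilon$.

Let $M'=\sum_bM(b)\mathcal D(\cdot\mid b)$. Within each group, both $M'$ and $\bar h\mathcal D$ are multiples of $\mathcal D(\cdot\mid b)$. Their $L^1$ distance is therefore the distance between their tag marginals, which is at most $3\varepsilon$. Thus $\mathrm{TV}(M,M')\le3\varepsilon$.

For RAAN, use $q'=8/p_0^2$ from Lemma 1, so that $\varepsilon^2=CK^2L/(p_0^3d)$. The selected tag equals the uniformly distributed pair $(c,-a)$ unless a search fails. Failure has probability at most $2(1-p_0)^n$, so $M'$ is within that total variation distance of the balanced law. ∎

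### A.5 Lemmas for the Distribution of Section 5

All densities below are relative to the uniform law on the sphere of radius $\sqrt d$. By (3):

- $x=yu$ has density $\rho+r\,ya\,\sigma_\delta$ given $(y,a)$, and density $\rho$ overall;
- $au$ has density $1+r\sigma_\delta$.

For a unit vector $e$, let $t=\langle u,e\rangle$ and $\kappa=\mathbb E[t\tanh t]$. By symmetry, $\mathbb E[u\,\sigma_e(u)]=\kappa e$. We have $\mathbb Et^2=1$, $\mathbb Et^4\le3$ and $t\tanh t\ge t^2/(1+|t|)$. Cauchy–Schwarz gives $1\le\kappa\,\mathbb E[t^2(1+|t|)]\le3\kappa$. Hence $1/3\le\kappa\le1$.

**Lemma 3.** *There is an odd, strictly increasing, $1$-Lipschitz function $\Gamma$ on $[-\pi/2,\pi/2]$, concave on $[0,\pi/2]$, such that every unit head $w$ has*

$$
\text{accuracy}=\tfrac12+\tfrac14\Gamma(\arcsin\langle w,\mu\rangle),\qquad\Delta\mathrm{EO}(w)=2r\,|\Gamma(\arcsin\langle w,\delta\rangle)|.
$$

*Moreover, $\Gamma(\pi/6)\ge1/27$.*

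*Proof.* Define $\Gamma(\alpha)=\mathbb E[\sigma_e(u)\operatorname{sign}\langle w,u\rangle]$ for unit vectors with $\langle w,e\rangle=\sin\alpha$. Let $R$ be the length of the projection of $u$ on a plane containing $w$ and $e$. Polar coordinates in that plane give

$$
\Gamma(\alpha)=\frac2\pi\,\mathbb E\int_0^\alpha\tanh(R\cos s)\,ds,
$$

which has the stated shape. By (3), $\mathbb E[y\operatorname{sign}\langle w,u\rangle]=\frac12\Gamma(\arcsin\langle w,\mu\rangle)$. In each class, the two positive rates differ by
$$2r\,\mathbb E\big[\sigma_\delta\mathbf 1\{\langle w,u\rangle>0\}\big]=r\,\Gamma(\arcsin\langle w,\delta\rangle).$$
Finally, $3\Gamma(\pi/6)\ge\Gamma(\pi/2)=\mathbb E|\tanh t|\ge\mathbb E\tanh^2t\ge\kappa^2$. ∎

**Lemma 4.** *Replace $M$ in (4) by a nonnegative measure under which $x$ has density $Z(1+\phi)$, with $\phi$ odd and $0<Z\le4$. Put $m=Z\,\mathbb E[u\,\phi(u)]$. The minimizer is $sm$ for some $s\ge1/4$.*

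*Proof.* As in Patrini et al. (2016), split the loss into odd and even parts:
$$\log(1+e^{-t})=-t/2+\log(2\cosh(t/2)).$$
The objective becomes $-\langle w,m\rangle/2+\Psi(\|w\|)$, where $\Psi$ is even and $\lambda\le\Psi''\le\lambda+Z/4\le2$. The minimizer points along $m$, and $\|m\|/2=\Psi'(\|w\|)\le2\|w\|$. ∎

**Lemma 5.** *Let $h$ be the effective weight of a rule under the law $\mathcal D$ in (3). Let $\bar h\ge0$ satisfy $\int\langle u,e\rangle^2\bar h\,d\mathcal D\le8L$ for all unit $e$. At every $w$, the gradients of (4) under $h\mathcal D$ and $\bar h\mathcal D$ differ by at most $5\sqrt L\,\|\sqrt h-\sqrt{\bar h}\|_{L^2(\mathcal D)}$.*

*Proof.* The logistic loss is $1$-Lipschitz, so the difference in direction $e$ is at most $\int|\langle u,e\rangle|\,|h-\bar h|\,d\mathcal D$. By (6), $\int\langle u,e\rangle^2h\,d\mathcal D=\mathbb E\langle u_J,e\rangle^2\le4L$. Write $h-\bar h=(\sqrt h-\sqrt{\bar h})(\sqrt h+\sqrt{\bar h})$ and apply Cauchy–Schwarz, using $2+\sqrt8\le5$. ∎

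**Lemma 6.** *Under Steer$(\phi,\mu)$, the selected $x$ has density $1+\phi$. If its acceptance function $\alpha$ is replaced by any $\hat\alpha$ with values in $[0,1]$, this density changes by at most $C\|\hat\alpha-\alpha\|_{L^2}$ in $L^2$.*

*Proof.* Since $|\tilde\phi|\le1$ and $\rho\ge1/2$, the function $\alpha=(1+\tilde\phi)/(4\rho)$ takes values in $[0,1]$. For any acceptance function, the output density is
$$\rho\,[\alpha(1+s+s^2)+s^3],\qquad s=1-\mathbb E[\rho(u)\alpha(u)].$$
As $\rho\le3/2$ and $s\in[0,1]$, this gives the second claim. For the stated $\alpha$ we have $s=3/4$, and the density is $\frac{37}{64}(1+\tilde\phi)+\frac{27}{64}\rho=1+\phi$. ∎

### A.6 Proof of Theorem 3

#### A.6.1 Lower Bound

Assumption 1 holds with $p_0=1/10$ and $K=3/2$. So (9) holds with $\varepsilon^2=CqL^2/d$. We may assume that $\varepsilon\sqrt L/\lambda$ is below a small absolute constant, since the claim is otherwise trivial.

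By (9), the total mass $Z$ of $\bar h\mathcal D$ satisfies $|\sqrt Z-1|\le\varepsilon$, so $Z\in[1/4,4]$. Because $\bar h$ depends only on the tag, $x$ has density

$$
Z\big(1+\tfrac12\sigma_\mu+s\,r\sigma_\delta\big)\quad\text{for some }s\in[-1,1]
$$

under $\bar h\mathcal D$. By Lemma 4, the corresponding head $\bar w$ is a positive multiple of $\mu+2sr\delta$. Therefore
$$\|\bar w\|\ge\tfrac14Z\kappa\big(\tfrac12-r\big)\ge\tfrac1{120},\qquad\angle(\bar w,\mu)\le\arcsin(2r)\le\tfrac{2\pi}3r .$$

We have $\int\langle u,e\rangle^2\bar h\,d\mathcal D=Z\le8L$, so Lemma 5 applies. Together with $\lambda$-strong convexity, it gives $\|w-\bar w\|\le5\varepsilon\sqrt L/\lambda$. Hence

$$
\arcsin\frac{\langle w,\delta\rangle}{\|w\|}\ge\frac\pi6-\angle(w,\mu)\ge\frac\pi6\Big(1-4r-\frac{C\varepsilon\sqrt L}\lambda\Big).
$$

Since $\Delta_{\rm van}=2r\Gamma(\pi/6)$, monotonicity and concavity of $\Gamma$ prove (a). ∎

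#### A.6.2 Upper Bound

Put $\phi=\frac15\sigma_\mu-\frac1{10}\sigma_\delta$. By Lemmas 6 and 4, Steer$(\phi,\mu)$ has a head $w^*$ that is a positive multiple of $w^\circ$, with $\|w^*\|\ge c$.

Our rule reads the tags of $k=q-3$ samples other than the first four. It normalizes the averages of $y_lu_l$ and $a_lu_l$ to unit vectors $\hat\mu$ and $\hat\delta$. It then runs Steer with $\hat\mu,\hat\delta$ in place of $\mu,\delta$ throughout. This uses only inner products and at most $q$ reads.

The two averages have means $\kappa\mu/2$ and $\kappa r\delta$, and mean squared errors at most $d/k$. Therefore

$$
\mathbb E\big[\|\hat\mu-\mu\|+\|\hat\delta-\delta\|\big]\le\frac Cr\sqrt{\frac dk}.
$$

The acceptance probability at $x$ changes by at most $C(|\langle x,\hat\mu-\mu\rangle|+|\langle x,\hat\delta-\delta\rangle|)$. Apply Lemma 6 given the estimates, and then average over them. The density of the selected $x$ is within $C\sqrt{d/k}/r$ of $1+\phi$ in $L^2$.

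By Cauchy–Schwarz, the gradient of (4) changes by no more than this amount. Strong convexity gives $\|w-w^*\|\le C\sqrt{d/q}/(\lambda r)$, which proves the bound on the angle. The bound on the gap follows from Lemma 3, since $w^\circ\perp\delta$. ∎

### A.7 Proof of Theorem 4

#### A.7.1 Lower Bound

Here $v=(y,u)$, and its law $\mathcal V$ does not depend on $\theta$. The attribute has law

$$
P_\theta(a\mid v)=\tfrac12\big(1+a\,s_\theta(v)\big),\qquad s_\theta(v)=\frac{r\,\sigma_\delta(u)}{\rho(yu)},\qquad|s_\theta|\le2r\le\tfrac15 .
$$

Apply Theorem 1 to the component of $u$ orthogonal to $\mu$. Its dimension is $d-1$, and we may take $p_0=2/5$ and $K=3r$. For uniformly random $\theta$,

$$
\mathbb E_\theta\int(\sqrt{h_\theta}-\sqrt{\bar h})^2\,d\mathcal D_\theta\le\frac{Cr^2qL^2}d.\tag{10}
$$

Write $\bar h(v,a)=\bar h_0(v)+a\bar h_1(v)$, so that $|\bar h_1|\le\bar h_0$. Jensen's inequality gives $\bar h\le\mathbb E_\theta h_\theta$, and $P_\theta(a\mid v)\in[2/5,3/5]$. Thus, for any $f\ge0$ and any $\theta$,

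$$
\max\Big\{\int f\,\bar h_0\,d\mathcal V,\ \int f\,\bar h\,d\mathcal D_\theta\Big\}\le2\,\mathbb E\max_{j\le n}f(v_j).\tag{11}
$$

Let $w_\theta$ be the head of the rule. Let $\bar w$ minimize (4) under the averaged measure $\mathbb E_\theta[\bar h\mathcal D_\theta]$, and let $g(v)$ be the gradient of the logistic loss at $\bar w$. Then $g(v)$ is $u$ times a scalar of absolute value at most $1$. Define

$$
G(\theta)=\int g\,h_\theta\,d\mathcal D_\theta,\qquad\bar G(\theta)=\int g\,\bar h\,d\mathcal D_\theta=\int g\,(\bar h_0+s_\theta\bar h_1)\,d\mathcal V .
$$

Since $\mathbb E_\theta\bar G+\lambda\bar w=0$, strong convexity gives

$$
\lambda\|w_\theta-\bar w\|\le\|G(\theta)-\bar G(\theta)\|+\|\bar G(\theta)-\mathbb E_\theta\bar G\|.\tag{12}
$$

*The other samples' attributes.* By (6) and (11), Lemma 5 applies. With (10), it gives $\mathbb E_\theta\|G-\bar G\|^2\le Cr^2qL^3/d$.

*The sample's own attribute.* Differentiate $s_\theta$ in $\theta\in\mu^\perp$. The Jacobian of $\bar G$ is the restriction to $\mu^\perp$ of a symmetric matrix
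$$W=\int\chi(v)\,uu^\top d\mathcal V,\qquad|\chi|\le2r\bar h_0 .$$
If $W\ne0$, put $Q=(W^2)^{1/2}/\|W\|_F$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le\sqrt d$. By (11) and (6),

$$
\|W\|_F=\int\chi\,\frac{u^\top Wu}{\|W\|_F}\,d\mathcal V\le2r\int\bar h_0\,u^\top Qu\,d\mathcal V\le4r\,(4L+2\sqrt d).
$$

The Poincaré inequality on the sphere, applied to each coordinate of $\bar G$, gives $\mathbb E_\theta\|\bar G-\mathbb E_\theta\bar G\|^2\le Cr^2(1+L^2/d)$.

Combining the two bounds in (12),

$$
\mathbb E_\theta\|w_\theta-\bar w\|\le\eta:=\frac{Cr}\lambda\sqrt{1+\frac{qL^3}d}.
$$

Since $\mathbb E_\theta\langle\bar w,\theta\rangle=0$, some $\theta$ has $\langle w_\theta,\theta\rangle\ge-\eta$. Fix it, and write $w=w_\theta$ and $w_0=\langle w,\mu\rangle$.

Suppose $w_0>4\eta$, and let $s=w_0/(2\|w\|)\le1/2$. By Lemma 3, $\Delta_0(w)=2r\Gamma(\arcsin s)$. Also, $\langle w,\delta\rangle/\|w\|\ge s(1-\sqrt3\,\eta/w_0)$. The arcsine is $2/\sqrt3$-Lipschitz on $[0,1/2]$ and $s\le\arcsin s$, so

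$$
\arcsin\frac{\langle w,\delta\rangle}{\|w\|}\ge\Big(1-\frac{2\eta}{w_0}\Big)\arcsin s>\frac12\arcsin s .
$$

Lemma 3 then gives $\Delta\mathrm{EO}(w)>\frac12\Delta_0(w)$, contrary to the hypothesis. Hence $w_0\le4\eta$, and $\gamma(w)=\kappa w_0/2\le2\eta$. ∎

#### A.7.2 Upper Bound

With labels visible, Steer reads no tags. We give two rules.

*One read.* With probability $1/4$, read $a_1$, and output sample $1$ if $y_1a_1=-1$ and sample $2$ otherwise. On this branch, $x$ has density $\rho-\frac r2\sigma_\delta$. With probability $3/4$, run Steer with $\phi=\frac{2r-1}6\sigma_\mu$. The overall density is
$$1+\tfrac r4\sigma_\mu-\tfrac r8\sigma_\delta,$$
and its mean is $\frac{\kappa r}4w^\circ$. By Lemma 4, the head is a positive multiple of $w^\circ$ with margin at least $cr$.

*Many reads.* Let $k=\min\{q,\lfloor d/r^2\rfloor\}$. Read the attributes of $k$ samples other than the first four, and set

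$$
U=\sum_la_lu_l,\qquad\hat\delta=\frac U{\sqrt{kd+\|U\|^2}} .
$$

The summands have density $1+r\sigma_\delta$. By symmetry, $\mathbb E\hat\delta=\beta\delta$, where $\beta\in[-1,1]$ depends only on $d,r,k$. Run Steer with

$$
\phi=\tfrac19\big(2\beta\,\sigma_\mu-\|\hat\delta\|\,\sigma_{\hat\delta/\|\hat\delta\|}\big).
$$

After averaging over $\hat\delta$, the density of $x$ is one plus an odd function, with mean $\frac{2\kappa\beta}9w^\circ$. By Lemma 4, it remains to bound $\beta$ from below.

Let $F(U)=\langle U,\delta\rangle/\sqrt{kd+\|U\|^2}$, so that $\beta=\mathbb EF(U)$. If all $k$ summands were uniform, this mean would be zero. Change their densities to $1+r\sigma_\delta$ one at a time.

At one step, let $U'$ be the sum of the other summands, and let $u=u_\perp+t\delta$ be uniform and independent of $U'$. By reflection in $t$, the mean increases by

$$
r\,\mathbb E[\tanh(t)F(U'+u)]=\frac r2\,\mathbb E\Big[\tanh|t|\,\big(F(U'+u_\perp+|t|\delta)-F(U'+u_\perp-|t|\delta)\big)\Big].
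$$

The derivative of $F$ along $\delta$ is at least $kd/(kd+\|U\|^2)^{3/2}$, so the integrand is nonnegative. Moreover, $\mathbb E\|U'\|^2\le kd+k^2r^2\le2kd$. Hence $\|U'\|\le2\sqrt{kd}$ with probability at least $1/2$.

On that event, the segment between the two arguments of $F$ lies in the ball of radius $3\sqrt{kd}$. There the derivative is at least $1/(32\sqrt{kd})$. Each step therefore adds at least $\kappa r/(64\sqrt{kd})$, and

$$
\beta\ge\frac{\kappa r}{64}\sqrt{\frac kd}.
$$

Both rules return a positive multiple of $w^\circ$, which has zero gap by Lemma 3. The better of the two has margin at least
$$c\max\{r,\ r\sqrt{k/d}\}\ge c\min\{1,\ r\sqrt{1+q/d}\}. \qquad∎$$
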